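# The complexity of unsupervised learning of lexicographic preferences up to a multiplicative factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Fargier et al. [2022] bound the number of chosen alternatives needed to learn a lexicographic preference tree (LP-tree) by a logarithm of the number of attributes. They allow an error on the expected rank that is proportional to the number $N$ of alternatives. We determine how far this guarantee can be made multiplicative. We consider $n$ attributes with $d$ values each and trees with at most $k$ attributes per node, for fixed $d$ and $k$ and success probability $3/4$. For every sample size $m\le N$, we find within a factor $O(\ln n)$ the best worst-case ratio between the expected ranks of the learnt order and of the target. With binary attributes this ratio is $\Theta((4/3)^n/\sqrt n)$ for all $1\le m\le 2^{n/3}$: up to a constant factor, one example is as good as exponentially many. For small $\varepsilon$ and large $n$, ratio $1+\varepsilon$ takes $\Theta(N\ln n/\varepsilon^2)$ examples. When $m\le N^\alpha$ with $\alpha<1$ fixed, learners that must return such a tree lose a further factor exponential in $n$. We also give bounds for each individual law of the rank of the chosen alternative. They match up to a factor polynomial in $n$ on the expected rank and $O(\ln n)$ on the sample size.

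## 1 Introduction

A configurator must rank far more products than any customer will look at, and often its only evidence about preferences is a list of past sales. Fargier et al. [2018] model this by assuming that better alternatives are chosen more often. They judge a ranking by the expected rank that it gives to the next choice.

Lexicographic models have mostly been learnt from pairwise comparisons [Schmitt and Martignon, 2006; Booth et al., 2010]. Sales histories have been used to learn LP-trees [Fargier et al., 2018] and CP-nets [Gimenez and Mengin, 2024]. Fargier et al. [2022] analyse the LP-tree that minimises the mean rank of the sample. When domains, nodes and the number of leaves are bounded, their bound says that $O(\ln n/\varepsilon^2)$ examples give expected rank at most $R^*+\varepsilon N$. Here $R^*$ is the expected rank of the target, $n$ the number of attributes and $N$ the number of alternatives. If customers usually choose near the top of their preferences, $\varepsilon N$ is much larger than $R^*$. One would then prefer a guarantee of the form $\rho R^*$.

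In information theory the expected rank is called guesswork [Massey, 1994; Arikan, 1996]. The closest work there is that of Sundaresan [2007], who calls $\log\rho$ the redundancy of a guessing order. He expresses its minimax value over a family of sources, up to an additive $\log(1+\ln N)$, as an optimisation problem over a divergence, and studies it for memoryless and arbitrarily varying sources. Guessing strings type by type, which our Hamming orders imitate, is used by Arikan and Merhav [1998]. It is also known that guesswork is sensitive to values too rare to be sampled [Bonneau, 2012]. We are not aware of earlier work that gives the trade-off between $\rho$ and the sample size for lexicographic preferences.

This paper determines that trade-off when every attribute has $d$ values and every node has at most $k$ attributes, with $d$ and $k$ fixed. The best worst-case ratio stays at $\Theta\big((2d/(d+1))^n/\sqrt n\big)$ from one example up to $N^{d/(2d+2)}$ examples. It then follows an explicit curve, which we obtain within a factor $O(\ln n)$ (Corollary 10). For small $\varepsilon$ and large $n$, ratio $1+\varepsilon$ takes $\Theta(N\ln n/\varepsilon^2)$ examples, and minimising the empirical mean rank attains this. With at most $N^\alpha$ examples, $\alpha<1$, that method is exponentially suboptimal, as is every method that returns a tree with at most $k$ attributes per node (Corollary 14). All the lower bounds hold already for ordinary lexicographic targets.

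These phenomena are not confined to specially built distributions. We prove a lower bound for every law of the rank of the chosen alternative, valid even for learners that know the law. One polynomial-time algorithm, which does not know the law, meets it up to a factor polynomial in $n$, using $O(\ln n)$ times more examples (Corollary 11). This gives the exact exponents for Zipf laws of parameter greater than 1.

Section 2 fixes the notations. Section 3 computes the cost of ranking alternatives when one does not know which attributes vary. Section 4 derives the lower bounds for the simplest class of LP-trees, and Section 5 the upper bounds for the general class. Section 6 returns to the tree of minimal empirical mean rank.

## 2 Background and notations

### 2.1 Combinatorial domain and preference relations

The set $\mathcal X$ contains $n\ge2$ attributes, each with exactly $d\ge2$ values. There are $N=d^n$ alternatives, and $o[X]$ is the value of attribute $X$ in alternative $o$. We write $\theta=1-1/d\geq 1/2$. The constants in $O$, $\Omega$ and $\Theta$ depend only on $d$, on $k$, and on the exponent $\beta$ where there is one.

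A preference relation is a linear order $\succ$ on the alternatives. Its best alternative, or *top*, has rank 1. For a distribution $q$, let $R_q(\succ)=\sum_o q(o)\operatorname{rank}(\succ,o)$.

### 2.2 Lexicographic preference trees

Each node $M$ of an LP-tree carries a non-empty set $\operatorname{Var}(M)$ of attributes and a linear order on their instantiations. An internal node has either one child or one child per instantiation. The labels on each branch partition $\mathcal X$.

An alternative $o$ selects a branch. Two alternatives are compared at the first node of their branches where they differ. Let $r_M(o)$ be the rank of the instantiation of $o$ in the order at $M$, and let $\operatorname{depth}(M)$ be the number of *attributes* above $M$. Counting the alternatives that beat $o$ at each node gives [Lang et al., 2018]

$$\operatorname{rank}(\varphi,o)=1+\sum_{M\text{ on the branch of }o}(r_M(o)-1)\,d^{\,n-\operatorname{depth}(M)-|\operatorname{Var}(M)|}.\tag{1}$$

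The class $\mathrm{LPT}^k$ contains the trees with at most $k$ attributes per node and any number of leaves. The class $\mathrm{LPT}^1_{\rm lin}$ contains the trees with a single branch and one attribute per node.

### 2.3 Learning model

A *rank law* is a non-increasing probability distribution $\pi$ on $\{1,\dots,N\}$. With a target tree $\breve\varphi$ it defines $p(o)=\pi(\operatorname{rank}(\breve\varphi,o))$. The target minimises $R_p$, and the minimum is $R^*=\sum_r r\pi(r)$.

A *learner* is a possibly randomised map from a sample $\mathcal S$ of $m$ independent draws from $p$ to a linear order. A *tree learner* always returns a member of $\mathrm{LPT}^k$. We write $p_{\mathcal S}$ for the empirical distribution and $R_{\mathcal S}$ for $R_{p_{\mathcal S}}$.

**Definition 1.** A learner *has ratio* $\rho$ if, for every rank law and every target in $\mathrm{LPT}^k$, its output satisfies $R_p(\succ)\le\rho R^*$ with probability at least $3/4$. We denote by $\rho(m)$ the infimum of the ratios of learners that use $m$ examples, and by $\rho_{\rm tree}(m)$ the infimum over tree learners.

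We use one concentration inequality. If $f$ has values in $[0,1]$, then

$$\Pr\Big(\big|\sqrt{E_{p_{\mathcal S}}f}-\sqrt{E_pf}\big|>x\Big)\le 2e^{-mx^2}.\tag{2}$$

It follows from the relative entropy bound of Hoeffding [1963, Theorem 1], because the relative entropy between Bernoulli laws of means $y$ and $y'$ is at least $(\sqrt y-\sqrt{y'})^2$. The binomial case is due to Okamoto [1959].

## 3 Computing the rank expectation over a hidden box

**Example 1.** Suppose that attributes are binary, that the top $z$ is known, and that customers sometimes change one attribute, which is unknown. A tree of $\mathrm{LPT}^1_{\rm lin}$ with top $z$ gives the $n$ candidate alternatives the ranks $2,3,5,\dots,2^{n-1}+1$. Sorting by Hamming distance to $z$ gives each of them rank at most $n+1$.

In general, fix an alternative $z$. For $T\subseteq\mathcal X$, the *box* $C_T$ is the set of alternatives that agree with $z$ outside $T$, and $U_T$ is the uniform distribution on it. For $A\subseteq\mathcal X$, let $h_A(o)$ be the number of attributes outside $A$ on which $o$ and $z$ differ, and let

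$$V_A(o)=|\{o':h_A(o')\le h_A(o)\}|.$$

Any order that sorts by non-decreasing $h_A$ gives $o$ rank at most $V_A(o)$.

Let $B_i$ and $B'_j$ be independent binomial variables with $i$ and $j$ trials and success probability $\theta$. For $0\le a\le s\le n$, define

$$\Gamma(a,s)=d^n\Pr(B_{n-a}\le B'_{s-a}).$$

If $A\subseteq T$, then $E_{U_T}V_A=\Gamma(|A|,|T|)$. When $T$ is hidden, no order does much better.

**Proposition 1.** *Let $|A|=a$, and let $T$ be uniform among the supersets of $A$ of size $s$. For every linear order $\succ$,*

$$E[R_{U_T}(\succ)]\ge\tfrac12\Gamma(a,s)\qquad\text{and}\qquad\Pr\big(R_{U_T}(\succ)\ge\tfrac14\Gamma(a,s)\big)\ge\tfrac12 .$$

*Proof.* Let $\mathcal T$ be a family of sets and $\omega=\Pr(T\in\mathcal T)$. Put $q(o)=E[U_T(o)]$ and $f(o)=E[U_T(o)\mathbf 1_{T\in\mathcal T}]$. Call the level sets of $h_A$ *layers*.

The function $q$ is constant on each layer and non-increasing in $h_A$. All the $U_T$ give the same mass to a given layer. We can therefore write $f=xq$, where $x$ has values in $[0,1]$ and has average $\omega$ on every layer. Then

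$$\begin{aligned}
E[R_{U_T}(\succ)\mathbf 1_{T\in\mathcal T}]&=\sum_{(o,o'):\,o'\succeq o}f(o)\ \ge\ \tfrac12\sum_{o,o'}\min(f(o),f(o'))\\
&\ge\tfrac12\sum_{o,o'}x(o)x(o')\min(q(o),q(o'))\\
&=\tfrac{\omega^2}2\sum_{o,o'}\min(q(o),q(o'))\ \ge\ \tfrac{\omega^2}2\sum_oq(o)V_A(o)=\tfrac{\omega^2}2\Gamma(a,s).
\end{aligned}$$

The family of all sets gives the first claim. The family of those $T$ with $R_{U_T}(\succ)<\Gamma(a,s)/4$ gives $\omega/4\ge\omega^2/2$, so $\omega\le1/2$. ∎

**Corollary 2.** *We have $\Gamma(s,s)=d^s$, and $\Gamma(a,s)$ is non-decreasing in $s$. Moreover,*

$$\Gamma(a',s)\le2\,\Gamma(a,s)\quad\text{if }a\le a'\le s,\tag{3}$$

$$\Gamma(a,s)\le(nd)^{i+j}\,\Gamma(a+i,s-j)\quad\text{if }i,j\ge0\text{ and }a+i\le s-j.\tag{4}$$

*Proof.* The first two claims follow from the definition. For (3), take $A\subseteq A'$ of sizes $a$ and $a'$. An order that sorts by $h_A$ has $R_{U_T}\le\Gamma(a,s)$ for every $T\supseteq A'$ of size $s$. Apply Proposition 1 to this order and to $A'$.

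For (4), removing trials gives
$$\Pr(B_{n-a}\le B'_{s-a})\le\Pr(B_{n-a-i}\le B'_{s-a-i-j}+i+j).$$
For $B=B_{n-a-i}$ and $w\ge0$ we have $\Pr(B=w+1)\le n(d-1)\Pr(B=w)$. Hence $\Pr(B\le w+1)\le nd\Pr(B\le w)$. Apply this $i+j$ times. ∎

To evaluate $\Gamma$, define for all integers $n,s\ge0$

$$g_n(s)=d^{n-s}\Pr(B_n\le B'_s),\qquad\text{so that}\qquad\Gamma(a,s)=d^s g_{n-a}(s-a).$$

When $d=2$, this is $g_n(s)=4^{-s}\sum_{i\le s}\binom{n+s}{i}$.

**Proposition 3.** *Fix $\beta>1$ and let $\kappa_\beta=1+(d-1)^2/(d^\beta-1)$. Then*

$$\max_{0\le s\le n}d^{(2-\beta)s}g_n(s)=\Theta\big(\kappa_\beta^n/\sqrt{n+1}\big).$$

*For $\beta=2$ we have $\kappa_2=2d/(d+1)$, and the maximum is attained up to a constant factor at $s=\lceil\sigma n\rceil$, where $\sigma=d/(2d+2)$.*

*Proof.* Let $v_w=\sum_{i\le w}\binom ni(d-1)^i$, so that $g_n(s)=d^{-2s}\sum_w\binom sw(d-1)^wv_w$. For $0<y<d$, put $x=y/d^2$ and $u=(d-1)x/(1-x)<1$. Since $\sum_s\binom swx^s=x^w/(1-x)^{w+1}$,

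$$\sum_{s\ge0}g_n(s)y^s=\frac{\sum_wv_wu^w}{1-x}=\frac{(1+(d-1)u)^n}{(1-x)(1-u)}=\frac{K(y)^n}{1-y/d},\qquad K(y)=1+\frac{(d-1)^2y}{d^2-y}.$$

Take $y=d^{2-\beta}$, so that $K(y)=\kappa_\beta$. Comparing coefficients gives

$$y^sg_n(s)=\frac{\kappa_\beta^n}{1-y/d}\Pr(Y_0+Y_1+\dots+Y_n=s).$$

Here the $Y_i$ are independent, $Y_0$ is geometric on $\{0,1,\dots\}$ with ratio $y/d$, and the others have generating function $\zeta\mapsto K(y\zeta)/K(y)$.

The variable $Y_1$ takes every non-negative integer value with positive probability, and has finite variance $v$. Its mean $\nu=yK'(y)/K(y)$ has derivative $v>0$ with respect to $\ln y$. It equals $\sigma$ at $y=1$ and $1$ at $y=d$. So $\nu<1$.

Let $\phi$ be the standard normal density. The local limit theorem [Petrov, 1975, Chapter VII] states that
$$\sqrt{vn}\,\Pr(Y_1+\dots+Y_n=s)-\phi\big((s-\nu n)/\sqrt{vn}\big)\to0$$
uniformly in $s$. Hence $\Pr(Y_0+\dots+Y_n=s)=O(1/\sqrt{n+1})$ for all $s$. Considering $Y_0=0$ shows that this probability is $\Omega(1/\sqrt{n+1})$ at $s=\lceil\nu n\rceil\le n$. ∎

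## 4 Linear lexicographic preference trees with univariate nodes

All targets in this section belong to $\mathrm{LPT}^1_{\rm lin}$.

### 4.1 A lower bound for every rank law

For a rank law $\pi$, let $W_s=\sum_{r>d^s}\pi(r)$ and $\mu_s=d^s\pi(d^s)$. Let $a_m$ be the least integer $s\ge0$ with $W_s\le1/(4m)$. A sample of size $m$ is likely to stay within the best $d^{a_m}$ alternatives. Define

$$F(\pi,m)=R^*+\max_{a_m\le s\le n}\mu_s\,\Gamma(a_m,s).$$

**Proposition 4.** *Fix a rank law $\pi$ and a learner that uses $m$ examples and may depend on $\pi$.*

*(a) For some target, $R_p(\succ)\ge F(\pi,m)/5$ with probability greater than $1/4$.*

*(b) If it is a tree learner and $a_m<s\le n$, then for some target, $R_p(\succ)\ge\frac12\mu_s\,d^{\,n-k-n/(s-a_m)}$ with probability greater than $1/4$.*

*Proof.* Write $a=a_m$. We draw the target at random; by averaging, it suffices to prove the probability bounds for this random target. Fix the local orders, and let $z$ be the resulting top. Put a fixed set $A$ of $a$ attributes at the bottom of the tree, in a fixed order. Put the other attributes above them in uniformly random order.

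Generate the sample by drawing $m$ ranks from $\pi$, independently of the target. With probability at least $1-mW_a\geq3/4$, all these ranks are at most $d^a$. Condition on this event. The best $d^a$ alternatives and their order are the same for all our targets, so the output is now independent of the target.

For $s\geq a$, let $T$ be the set of the $s$ lowest attributes of the target. It is uniform among the supersets of $A$ of size $s$. The box $C_T$ consists of the best $d^s$ alternatives, so $p\ge\mu_sU_T$.

(a) Choose $s$ attaining the maximum in $F$. By Proposition 1, $R_p(\succ)\ge\mu_s\Gamma(a,s)/4$ with conditional probability at least $1/2$. Also $R_p(\succ)\ge R^*$. Thus $R_p(\succ)\ge F(\pi,m)/5$ with probability at least $3/8$.

(b) Let $u=s-a$. List the attributes from the root along the branch of $z$ in the output tree. The first $\lceil n/u\rceil$ of them all avoid $T$ with probability at most $(1-u/n)^{n/u}\le1/e$.

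If they do not, the first node $M$ of that branch whose label meets $T$ has depth less than $n/u$. Every alternative of $C_T$ reaches $M$, and at least half of them have $r_M(o)>1$. By (1), these have rank at least $d^{n-k-n/u}$. This happens with probability at least $\frac34(1-1/e)>\frac14$. ∎

### 4.2 Sample complexity in the worst case

For $1\le m\le N$, define
$$G(m)=\max_{\lceil\log_dm\rceil\le s\le n}g_n(s).$$
Note that $G(m)\ge g_n(n)\ge1/2$.

**Corollary 5.** *For $1\le m\le N$, we have $\rho(m)\ge G(m)/25$ and $\rho_{\rm tree}(m)\ge(N/m)\,d^{-O(\sqrt n)}$. Both bounds hold with rank laws such that $R^*\le5/4$.*

*Proof.* Let $\lceil\log_dm\rceil\le s\le n$ and $\eta=d^{-s}/4$. Let the rank be 1 with probability $1-\eta$, and otherwise uniform on $\{1,\dots,d^s\}$. Then $R^*\le5/4$, $a_m=0$ and $\mu_s\ge\eta$. Hence $F(\pi,m)\ge g_n(s)/4$, and Proposition 4(a) gives the first bound. For the second, use Proposition 4(b) with $s=\max(\lceil\log_dm\rceil,\lceil\sqrt n\rceil)$. ∎

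For fixed $j$, the central limit theorem gives $g_n(n-j)\to d^j/2$. So any constant ratio already needs a sample size at least proportional to $N$. A ratio close to 1 needs more.

**Proposition 6.** *Let $0<\varepsilon\le1/16$. A learner that has ratio $1+\varepsilon$, even if only for targets in $\mathrm{LPT}^1_{\rm lin}$, uses*
$$m\ge\frac{N}{256\,d\,\varepsilon^2}\ln\frac{3n}{16d}$$
*examples.*

*Proof.* Fix $z$, let $U$ be uniform on all alternatives, and put $\gamma=16\varepsilon$. The functions $\chi_X(o)=d\,\mathbf 1_{o[X]=z[X]}-1$ are centred and orthogonal under $U$, with variance $d-1$. Define

$$p_0(o)=(1-1/N)\mathbf 1_{o=z}+1/N^2,\qquad p_X(o)=p_0(o)+\gamma\chi_X(o)/N^2 .$$

The distribution $p_X$ is non-increasing along any tree of $\mathrm{LPT}^1_{\rm lin}$ with top $z$ and root $X$, and has $R^*\le2$. With $c_X(\succ)=-E_U[\chi_X\operatorname{rank}(\succ,\cdot)]/N$,

$$R_{p_X}(\succ)=(1-1/N)\operatorname{rank}(\succ,z)+\frac{N+1}{2N}-\gamma\,c_X(\succ).$$

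The target has $c_X=\theta/2$. Success under $p_X$ therefore implies $\gamma(\theta/2-c_X)\le2\varepsilon$, hence $c_X\ge\theta/4$. Call this last event $\mathcal E_X$.

Under $U$, the variance of $\operatorname{rank}/N$ is at most $1/12$. Bessel's inequality gives $\sum_Xc_X^2\le(d-1)/12$ for every order. So at most $4d/(3\theta)\le3d$ of the events $\mathcal E_X$ hold together. Thus some $\mathcal E_X$ has probability at most $3d/n$ when the sample is drawn from $p_0$.

Finally, $\sum_op_X(o)^2/p_0(o)\le1+\gamma^2d/N$. The Cauchy–Schwarz inequality, applied to the likelihood ratio of the whole sample, gives $(3/4)^2\le e^{m\gamma^2d/N}\cdot3d/n$. ∎

## 5 Lexicographic preference trees with multivariate nodes and any number of leaves

We now take any target in $\mathrm{LPT}^k$, with top $z$. Number the attributes $X_1,\dots,X_n$ from the leaf to the root along the branch of $z$, in any order within a node. Let $T_s=\{X_1,\dots,X_s\}$, and write $C_s$ and $U_s$ for $C_{T_s}$ and $U_{T_s}$.

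Call $s$ a *cut* if $T_s$ is a union of labels of that branch. In particular $0$ and $n$ are cuts. For a cut $s$, the box $C_s$ consists of the best $d^s$ alternatives. Let $s^-\ge s-k$ be the preceding cut, with $0^-=0$.

**Proposition 7.** *The distribution $p$ is a mixture $\sum_s\lambda_sp_s$ of distributions indexed by the cuts, with*

$$d^{-k}U_{s^-}\le p_s\le d^kU_s,\qquad\sum_s\lambda_sd^s\le2d^kR^*,\qquad\lambda_s\le d^k\mu_{s^-}.$$

*Proof.* We use the classical decomposition of a monotone law into uniform laws. With $\pi(N+1)=0$, the distribution $p$ is the mixture, with weights $\alpha_r=r(\pi(r)-\pi(r+1))$, of the uniform distributions on the best $r$ alternatives. Group the indices $r$ according to the least cut $s$ with $r\le d^s$.

In group $s$ we have $d^{s-k}\le d^{s^-}\le r\le d^s$, which gives the first claim. The second follows from $R^*=\sum_r\alpha_r(r+1)/2$. For the third, telescoping gives $\lambda_s\le d^s\pi(d^{s^-})$. ∎

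Sums involving $\lambda_s$ range over the cuts. For any integer $i\ge0$ we write $\Lambda_i=\sum_{s\ge i}\lambda_s$.

### 5.1 Learning from one example

**Proposition 8.** *Sorting the alternatives by Hamming distance to a single example has ratio $16\,d^{3k}G(1)$.*

*Proof.* Independent draws from $U_s$ and $U_{s'}$ are at a Hamming distance distributed as $B_{\max(s,s')}$. The ball of that radius has expected size $\Gamma(0,\max(s,s'))\le G(1)(d^s+d^{s'})$. Apply Proposition 7 both to the example and to the alternative being ranked:

$$E[R_p(\succ)]\le d^{2k}G(1)\sum_{s,s'}\lambda_s\lambda_{s'}(d^s+d^{s'})\le4d^{3k}G(1)R^*.$$

Markov's inequality concludes. ∎

### 5.2 An algorithm for larger samples

The next algorithm first ranks by the number of changes on attributes that seldom vary in the sample. It uses the empirically optimal linear tree only to break ties.

> **Algorithm 1.** Input: a sample $\mathcal S$.
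>
> 1. $\tau\leftarrow4\ln(16nd)/|\mathcal S|$.
> 2. $\varphi^*\leftarrow$ a tree that minimises $R_{\mathcal S}$ in $\mathrm{LPT}^1_{\rm lin}$; $z^*\leftarrow$ its top.
> 3. $A\leftarrow\{X:p_{\mathcal S}(o[X]\ne z^*[X])\ge\tau\}$.
> 4. Return the order that sorts by the number $h(o)$ of attributes outside $A$ on which $o$ differs from $z^*$, with ties broken by $\varphi^*$.

Step 2 is the sorting algorithm of Fargier et al. [2022, Section 4], so the running time is polynomial in $n$ and $|\mathcal S|$. By (1), $z^*[X]$ is a most frequent value of $X$. The output is represented by the cost $Nh(o)+\operatorname{rank}(\varphi^*,o)$, which is additive over the attributes.

**Proposition 9.** *Suppose $4\tau\le d^{-k-1}$. With probability at least $3/4$, there are integers $0\le a\le b\le n$ with $\Lambda_{a+k+1}\le8d^k\tau$ and $\Lambda_b\ge\tau/4$ such that, for every integer $u$ with $b\le u\le n$, the output of Algorithm 1 satisfies*

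$$R_p(\succ)=O\Big(R^*+\tau\,\Gamma(a,u)+\sum_{s>u}\lambda_s\Gamma(a,s)\Big).\tag{5}$$

*Proof.* Apply (2) with $x=\sqrt\tau/2$ to the $nd$ events $\mathcal E$ of the form "$o[X]$ differs from a given value". With probability at least $7/8$, all of them satisfy

$$p_{\mathcal S}(\mathcal E)\ge\tau\ \Rightarrow\ \tfrac14p_{\mathcal S}(\mathcal E)\le p(\mathcal E)\le4p_{\mathcal S}(\mathcal E),\qquad p_{\mathcal S}(\mathcal E)<\tau\ \Rightarrow\ p(\mathcal E)<4\tau.\tag{6}$$

Fix $\psi\in\mathrm{LPT}^1_{\rm lin}$ with top $z$ and attributes $X_n,\dots,X_1$ from the root down. Since $p_s$ is supported on $C_s$, we have $R_p(\psi)\le\sum_s\lambda_sd^s\le2d^kR^*$. So $R_{\mathcal S}(\psi)\le16d^kR^*$ with probability at least $7/8$. Assume that this and (6) both hold.

*The set $A$.* Proposition 7 gives $p(o[X]=z[X])\ge d^{-k-1}\ge4\tau$ for every $X$. By (6), $z^*$ therefore agrees with $z$ outside $A$, and $h=h_A$. Let $a$ be largest with $T_a\subseteq A$, and let $b$ be least with $A\subseteq T_b$.

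If $a<n$, then $X_{a+1}\notin A$. Every cut $s\ge a+k+1$ has $s^-\ge a+1$, so
$$4\tau>p(o[X_{a+1}]\ne z[X_{a+1}])\ge\theta d^{-k}\Lambda_{a+k+1}.$$
Thus $\Lambda_{a+k+1}\le8d^k\tau$. This is trivial if $a=n$.

If $b>0$, then $X_b\in A$. As $z^*[X_b]$ is a most frequent value, $p_{\mathcal S}(o[X_b]\ne z[X_b])\ge\tau$. Hence $\Lambda_b\ge p(o[X_b]\ne z[X_b])\ge\tau/4$. If $b=0$, then $\Lambda_b=1$.

*Alternatives with $h(o)=0$.* Let $j(X)$ be the number of attributes below $X$ in $\varphi^*$. These alternatives come first in the output, so by (1) their rank is at most
$$\operatorname{rank}(\varphi^*,o)\le1+\sum_{X\in A}d^{j(X)+1}\mathbf 1_{o[X]\ne z^*[X]}.$$
By (6) and (1), their contribution to $R_p(\succ)$ is at most
$$1+4d\sum_{X\in A}d^{j(X)}p_{\mathcal S}(o[X]\ne z^*[X])\le4dR_{\mathcal S}(\varphi^*)\le4dR_{\mathcal S}(\psi)=O(R^*).$$

*Alternatives with $h(o)>0$.* We bound their rank by $V_A(o)$. The expectation $E_{U_s}V_A$ is non-decreasing in $s$, and equals $\Gamma(|A|,s)$ for $s\ge b$. By (3), for all $s$,
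$$E_{U_s}V_A\le2\,\Gamma(a,\max(s,u)).$$
Let $v=\min(u,a+k)$. We split the mixture into three parts.

- The cuts $s>u$ contribute at most $2d^k\sum_{s>u}\lambda_s\Gamma(a,s)$.
- The cuts $v<s\le u$ have total weight at most $\Lambda_{a+k+1}$. They contribute at most $16d^{2k}\tau\,\Gamma(a,u)$.
- The components with $s\le v$ are supported on $C_v$. There, $h(o)>0$ requires a difference from $z$ on one of the at most $k$ attributes of $T_v\setminus A$. By (6), this has probability at most $4k\tau$ under $p$. Under $U_v$, the function $V_A$ takes its maximum over $C_v$ with probability at least $\theta^k\ge2^{-k}$. That maximum is therefore at most $2^{k+1}\Gamma(a,u)$, and the contribution is $O(\tau\,\Gamma(a,u))$. ∎

### 5.3 Optimality

**Corollary 10.** *For $1\le m\le N$,*
$$G(m)/25\le\rho(m)\le O(G(m)\ln n).$$
*For $1\le m\le N^{d/(2d+2)}$,*
$$\rho(m)=\Theta\Big(\frac1{\sqrt n}\Big(\frac{2d}{d+1}\Big)^n\Big).$$

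*Proof.* The lower bound is Corollary 5. If $m\le N^\sigma$, Proposition 3 shows that $G(m)$ and $G(1)$ are both $\Theta(\kappa_2^n/\sqrt n)$. Proposition 8 then gives the second claim.

For the upper bound, suppose first that $4\tau>d^{-k-1}$. Then $m=O(\ln n)$. Either $m\le N^\sigma$, which has just been treated, or $n$ is bounded and the claim is trivial.

Otherwise use (5) with $u=\max(b,t)$, where $t=\lceil\log_dm\rceil$. For $s\ge u$, inequality (3) gives $\Gamma(a,s)\le2\Gamma(0,s)\le2d^sG(m)$. Moreover $\tau d^t\le\tau dm=O(\ln n)$ and $\tau d^b\le4\Lambda_bd^b\le8d^kR^*$. Hence $R_p(\succ)=O(G(m)(R^*+\ln n))$, and $R^*\geq1$. ∎

Algorithm 1 also comes close to Proposition 4(a) for each rank law separately.

**Corollary 11.** *There is a constant $c=c(d,k)$ such that, for every $m\ge1$, every rank law $\pi$ and every target in $\mathrm{LPT}^k$, Algorithm 1 with at least $cm\ln n$ examples achieves $R_p(\succ)=O(n^{2k+1}F(\pi,m))$ with probability at least $3/4$.*

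*Proof.* Choose $c$ so that $4\tau\le d^{-k-1}$ and $8d^k\tau\le1/(4m)$. Ranks above $d^{a+k}$ come only from components with $s>a+k$. So $W_{a+k}\le\Lambda_{a+k+1}\le1/(4m)$, and $a_m\le a+k$. Taking $u=b$ in (5) and using $\tau\le4\Lambda_b$ gives
$$R_p(\succ)=O\Big(R^*+\sum_{s\ge b}\lambda_s\Gamma(a,s)\Big).$$
If $s<a+2k$, then (4) gives $\Gamma(a,s)\le(nd)^{2k}d^s$. These terms sum to $O(n^{2k}R^*)$. There are at most $n$ other terms, and each has $s^-\ge a+k\ge a_m$. By Proposition 7, (4) and (3),
$$\lambda_s\Gamma(a,s)\le d^k\mu_{s^-}(nd)^{2k}\,\Gamma(a+k,s^-)\le2d^k(nd)^{2k}F(\pi,m).\qquad∎$$

**Corollary 12.** *Fix $\beta>1$ and let $\pi(r)$ be proportional to $r^{-\beta}$. For $1\le m\le N^{\beta-1}$, put $x=(\log_dm)/(\beta-1)$. Then*
$$F(\pi,m)=\Theta\Big(R^*+\frac{d^{(2-\beta)x}\,\kappa_\beta^{\,n-x}}{\sqrt{n-x+1}}\Big).$$
*For every tree learner that uses $m$ examples, some target in $\mathrm{LPT}^1_{\rm lin}$ gives $R_p(\succ)\ge(N/m)\,d^{-O(\sqrt n)}$ with probability greater than $1/4$.*

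*Proof.* We have $\mu_s=\Theta(d^{(1-\beta)s})$ for $s\le n$, and $W_s=\Theta(d^{(1-\beta)s})$ for $s<n$. So $a=a_m$ satisfies $|a-x|=O(1)$. Also $\mu_s\Gamma(a,s)=\Theta(d^{(2-\beta)s}g_{n-a}(s-a))$. Proposition 3, with $n-a$ in place of $n$, gives the formula.

For $s=\min(n,a+\lceil\sqrt n\rceil)$ we have $\mu_s\ge d^{-O(\sqrt n)}/m$. If $s<n$, apply Proposition 4(b). If $s=n$, use $R^*\ge N\mu_n/2$. ∎

**Example 2.** Take binary attributes and $\pi(r)$ proportional to $r^{-3}$. This law is strictly decreasing, $R^*<2$, and $\kappa_3=8/7$. The number of examples needed to guarantee an expected rank polynomial in $n$ is $N^{\xi+o(1)}$, where $\xi=2\ln(8/7)/\ln(16/7)\approx0.323$. Algorithm 1 attains this. A tree learner needs $N^{1-o(1)}$ examples, even if it knows $\pi$.

## 6 Lexicographic preference trees of minimal empirical mean rank

It remains to match the lower bounds for tree learners and for ratios close to 1. We use a relative deviation bound, in the spirit of those of Vapnik [see Anthony and Shawe-Taylor, 1993].

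**Proposition 13.** *Let $0<\delta<1$, $Q=(n+1)^k(d^k)!$ and $L=2\ln(Q+1)+\ln(8/\delta)$. With probability at least $1-\delta$, every $\varphi\in\mathrm{LPT}^k$ satisfies*
$$\Big|\sqrt{R_p(\varphi)-1}-\sqrt{R_{\mathcal S}(\varphi)-1}\Big|\le40\sqrt{d^kNL/m}.$$

*Proof.* Duplicate subtrees so that every internal node has one child per instantiation. This does not change the order.

For $o$ other than the top of $\varphi$, let $e(o)$ be the depth of the first node on its branch with $r_M(o)>1$. That node lies on the branch of the top. For $i,j\ge0$, put $f_{ij}(o)=(r_M(o)-1)d^{-|\operatorname{Var}(M)|}$ if $e(o)=i$ and the branch of $o$ has a node $M$ of depth $i+j$. Put $f_{ij}(o)=0$ otherwise. By (1),

$$\operatorname{rank}(\varphi,o)-1=\sum_{i,j}d^{n-i-j}f_{ij}(o),\qquad0\le f_{ij}(o)\le\mathbf 1_{e(o)=i}\le d^{i+k-n}(\operatorname{rank}(\varphi,o)-1).\tag{7}$$

We count the functions $f_{ij}$ obtained as $\varphi$ varies. Such a function is zero unless the branch of the top has a node of depth $i$. In that case it is determined by the labels and local orders, listed depth first, of the nodes above that node and of the nodes of depth at most $i+j$ in its subtree.

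There are at most $i$ nodes of the first kind. The subtree has at most $d^w$ nodes of depth $i+w$, because they are reached by disjoint sets of $d^{n-i-w}$ alternatives. So there are at most $2d^j$ nodes of the second kind. Each node has at most $Q$ descriptions. With $w_{ij}=(i+1)d^j$, there are thus at most $(Q+1)^{2w_{ij}}$ functions.

Apply (2) to each of them with $x^2=w_{ij}L/m$. As $w_{ij}\ge1+i+j$, the probability of any failure is at most $2\sum_{i,j}(\delta/8)^{1+i+j}<\delta$.

Suppose that there is no failure, and let $D=\sqrt{R_p(\varphi)-1}+\sqrt{R_{\mathcal S}(\varphi)-1}$. By (7),
$$|E_pf_{ij}-E_{p_{\mathcal S}}f_{ij}|\le\sqrt{w_{ij}L/m}\,\big(\sqrt{E_pf_{ij}}+\sqrt{E_{p_{\mathcal S}}f_{ij}}\big)\le\sqrt{w_{ij}L/m}\;d^{(i+k-n)/2}D.$$
Summing with the weights $d^{n-i-j}$ gives
$$|R_p(\varphi)-R_{\mathcal S}(\varphi)|\le D\sqrt{d^kNL/m}\,\sum_{i,j}\sqrt{i+1}\;d^{-(i+j)/2}.$$
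The last sum is at most $(1-2^{-1/2})^{-3}<40$. Divide by $D$; the case $D=0$ is trivial. ∎

**Corollary 14.**

*(a) For $1\le m\le N$, $\ (N/m)\,d^{-O(\sqrt n)}\le\rho_{\rm tree}(m)\le O(N\ln n/m)$.*

*(b) If $m=N^\alpha$ with $0\le\alpha\le1$, then $\rho_{\rm tree}(m)/\rho(m)\ge e^{(1-\alpha)^2n/4-O(\sqrt n)}$.*

*(c) For $0<\varepsilon\le1/16$ and $n\ge6d$, the least number of examples with which a learner has ratio $1+\varepsilon$ is $\Theta(N\ln n/\varepsilon^2)$.*

*The upper bounds in (a) and (c) are attained by minimising $R_{\mathcal S}$ over any subclass of $\mathrm{LPT}^k$ that contains the target.*

*Proof.* Take $\delta=1/4$, so that $L=O(\ln n)$, and let $y=80\sqrt{d^kNL/m}$. Applying Proposition 13 to a minimiser $\varphi$ and to the target gives $\sqrt{R_p(\varphi)-1}\le\sqrt{R^*-1}+y$. Hence $R_p(\varphi)\le(1+y)^2R^*$. With Corollary 5 and Proposition 6, this proves (a) and (c).

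For (b), Hoeffding's inequality gives
$$\Pr(B_n\le B'_{n-j})\le e^{-2\theta^2j^2/(2n-j)}\le e^{-j^2/(4n)}.$$
So $g_n(n-j)\le d^je^{-j^2/(4n)}$, and this bound increases with $j$ on $[0,n]$. Hence $G(m)\le(N/m)e^{-(1-\alpha)^2n/4}$. Combine this with (a) and Corollary 10. ∎

**Example 3.** With binary attributes and $m=N^\alpha$ examples, the best ratios are $N^{x+o(1)}$ for the following values of $x$, rounded to three decimals. The first row follows from the formula for $g_n$ and Stirling's formula.

| $\alpha$ | $0$ | $1/3$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| all learners | 0.415 | 0.415 | 0.377 | 0.224 | 0 |
| tree learners | 1 | 0.667 | 0.5 | 0.25 | 0 |

## 7 Conclusion

The logarithmic sample complexity of Fargier et al. [2022] depends on measuring the error against the number of alternatives. For fixed $d$ and $k$ and small $\varepsilon$, measuring it against the expected rank of the target multiplies their bound by $N$, and no learner avoids this. With at most $N^\alpha$ examples, $\alpha<1$, an additive model built from their algorithm has an exponentially better worst-case ratio than any learner of LP-trees with bounded nodes, although the target is itself lexicographic.

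A factor $O(\ln n)$ remains between our bounds on $\rho(m)$ for $N^{d/(2d+2)}<m\le N$. We have not optimised the dependence on $d$ and $k$, nor treated attributes with unequal domain sizes.
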